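# The Price of Conjunction in Convex Knowledge Base Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

BoxLitE learns embeddings of DL-Lite knowledge bases (KBs) by convex optimization. It excludes conjunction, because the boxes that satisfy $A\sqcap B\sqsubseteq C$ form a nonconvex set of parameters. Disjointness is nonconvex too, yet BoxLitE enforces it by reserving one dimension per concept. We ask whether reserved dimensions can also buy conjunction. They can, and we determine the price: for $n$ concept names, the least dimension in which axioms can be translated into convex constraints on boxes is $\Theta(n)$ without conjunction and $\Theta(\sqrt n\,2^n)$ with it. The exponential cost is not specific to boxes. For one TBox with $m$ conjunctions, every convex method with full-dimensional regions needs size $2^m$, whatever their shape and parametrization. The KBs behind these lower bounds all have one-dimensional box models.

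## 1 Introduction

Region-based KB embeddings map concepts to convex sets and usually read conjunction as intersection (Gutiérrez-Basulto and Schockaert 2018; Bourgaux et al. 2024). Boxes are a common choice because they are closed under this operation (Xiong et al. 2022). Convex regions, however, do not make the learning problem convex. Lourenço et al. (2026) obtain a convex problem with BoxLitE, which turns a DL-Lite$^{\mathcal H}$ TBox into linear constraints and the ABox into a convex objective.

In their Section 7, they observe that the box parameters satisfying $A\sqcap B\sqsubseteq C$ form a nonconvex set, so no convex loss vanishes exactly on them. But a convex method does not have to reach every model. It only needs a convex set of models that is rich enough to fit the data. BoxLitE itself treats disjointness in this way, by choosing in advance the dimensions in which boxes are separated. This suggests our question: *can conjunction be made convex by spending dimensions, and how many are needed?* We show that

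- for a TBox with $m$ conjunctions, every convex method with full-dimensional regions of **any shape** has size at least $2^m$, and this is exact (Theorem 1);
- for **boxes**, full-dimensional or not, the same TBox needs dimension exactly $2^m$ (Theorem 2);
- conjunction nevertheless has a **translation into linear inequalities** that finds a box model whenever one exists. Its dimension is optimal within a factor $4n$ for every choice of permitted conjunctions (Theorem 3);
- if all conjunctions are permitted, the **least dimension** is $\Theta(\sqrt n\,2^n)$ (Theorem 4).

**Main Contribution.** We separate the dimension needed to *represent* a KB from the dimension needed to *learn it by convex optimization*. The gap is exponential, and our bounds on it are tight. To the best of our knowledge, neither a complete convex formulation of conjunction for boxes nor a lower bound on the size of convex formulations of conjunction was known.

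**Organization.** Section 2 fixes the language and its semantics. Section 3 treats methods that may be tailored to a whole TBox, and Section 4 treats methods that translate one axiom at a time. Section 5 discusses earlier work and our assumptions, and Section 6 concludes. Full proofs are in the appendix.

## 2 Basic Definitions: Ontologies with Conjunction

Let $\mathsf{N_C}$ be a set of $n\ge2$ concept names and $\mathsf{N_I}$ a finite set of at least three individual names. An *axiom* has one of the forms
$$A\sqcap B\sqsubseteq C,\qquad A\sqcap B\sqsubseteq\bot,\qquad A(a),$$
with $A,B,C\in\mathsf{N_C}$ and $a\in\mathsf{N_I}$. We write $A\sqsubseteq C$ for $A\sqcap A\sqsubseteq C$, and $\equiv$ abbreviates inclusions in both directions. A *KB* is a set of axioms. Its inclusions form the *TBox* and its assertions the *ABox*. This language is contained in DL-Lite$_{horn}$, $\mathcal{EL}_\bot$ and $\mathcal{ALC}$, so our lower bounds apply to all three.

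A *geometric interpretation* $\eta$ assigns a region $\eta(A)\subseteq\mathbb R^d$ to each concept name and a point $\mathsf{pos}(a)\in\mathbb R^d$ to each individual name. We read $\sqcap$ as intersection, $\sqsubseteq$ as containment, $\bot$ as $\emptyset$, and $A(a)$ as $\mathsf{pos}(a)\in\eta(A)$.

**Boxes.** In a *box interpretation*, $\eta(A)=\{x\mid \mathbf L_A\le x\le \mathbf U_A\}$. Boxes may be empty or have empty interior. We identify the interpretation with the vector $z$ of all its corners and positions. A KB is *box satisfiable* if it has a box model in some dimension. This is stronger than satisfiability, since pairwise intersecting boxes have a common point (Leemhuis and Kutz 2025).

A box satisfiable KB has a box model of dimension at most $\binom n2$. To obtain it, keep one separating dimension for each pair of disjoint nonempty boxes, and leave the empty boxes empty.

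## 3 Convex Methods for a Fixed TBox

We first abstract from the design of BoxLitE. The TBox determines a convex feasible set, and assertions are scored by convex losses.

**Definition 1.** A *convex method* for a TBox $\mathcal T$ consists of a convex set $\Theta\subseteq\mathbb R^N$ and convex functions $\ell_A:\mathbb R^N\times\mathbb R^d\to\mathbb R$, for $A\in\mathsf{N_C}$, such that the regions
$$\eta_\theta(A)=\{x\in\mathbb R^d\mid \ell_A(\theta,x)\le0\}$$
satisfy $\mathcal T$ for every $\theta\in\Theta$. Its *size* is $N+d$. It *fits* an ABox $\mathcal A$ if some $\theta\in\Theta$ and some positions satisfy $\mathcal A$.

The method may depend on $\mathcal T$ arbitrarily. Auxiliary variables used only to describe $\Theta$ do not count towards its size. If the method does not fit $\mathcal A$, then no objective function can make it return a model of $\mathcal A$.

**The Hard Instances.** For $m\ge1$, let
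$$\mathcal T_m=\{X\equiv A_i\sqcap B_i\mid 1\le i\le m\}\cup\{X\sqcap Y\sqsubseteq\bot\}.$$
A *choice* $S$ consists of exactly one of $A_i,B_i$ for each $i$. Each of the $2^m$ choices gives an ABox
$$\mathcal A_S=\{X(a),\,Y(b)\}\cup\{C(b)\mid C\in S\}.$$

Every $\mathcal T_m\cup\mathcal A_S$ has a box model on the line. Map $Y$ to $[1,4]$, the names in $S$ to $[-6,1]$, and all other names to $[-4,-1]$. Then place $a$ at $-1$ and $b$ at $1$.

**Theorem 1.** *Consider a convex method for $\mathcal T_m$ in which $\eta_\theta(X)$ has nonempty interior for some $\theta\in\Theta$. It fits at most $N+d$ of the ABoxes $\mathcal A_S$. There is such a method of size $2^m$ that fits all of them.*

*Proof sketch.* A convex family of models is itself a single convex model in the space of pairs $(\theta,x)$. In that space, each fitted ABox gives a petal of a sunflower whose center is $X$. The convex set $Y$ meets all petals and avoids the center. By a theorem of Jeffs, this takes one dimension per petal. ∎

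The condition on the interior holds as soon as $\ell_X(\theta,x)<0$ for one feasible $\theta$ and one $x$. The theorem therefore covers every method that can satisfy $X(a)$ with a positive margin. For boxes the condition can be dropped, and the bound falls on $d$ alone.

**Theorem 2.** *A convex set of $d$-dimensional box models of $\mathcal T_m$ contains models of at most $d$ of the ABoxes $\mathcal A_S$. For $d=2^m$, some such set contains models of all of them.*

This applies to every extension of BoxLitE by convex TBox constraints that enforce conjunction. Indeed, its offset $\epsilon$ only shifts the corners, and under box consistency its reading of $X\sqsubseteq\neg Y$ implies that the two boxes are disjoint.

## 4 Convex Translations for Boxes

We now ask for one translation that handles all KBs, axiom by axiom. Let $G$ be a graph on $\mathsf{N_C}$ that records which names may be conjoined. The language $\mathcal L_G$ contains all assertions, all disjointness axioms, and those axioms $A\sqcap B\sqsubseteq C$ in which $A=B$ or $\{A,B\}$ is an edge. The edgeless graph gives role-free DL-Lite, and the complete graph gives the whole language.

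**Definition 2.** A *convex translation* of $\mathcal L_G$ in dimension $d$ assigns to each axiom $\alpha$ a convex set $\mathcal C_\alpha$ of $d$-dimensional box models of $\alpha$, such that
$$\mathcal C_{\mathcal K}:=\bigcap_{\alpha\in\mathcal K}\mathcal C_\alpha\ne\emptyset$$
for every box satisfiable $\mathcal K\subseteq\mathcal L_G$. The least such $d$ is denoted by $d^*(G)$.

The sets $\mathcal C_\alpha$ may be given by constraints or as zero sets of nonnegative convex losses. Auxiliary variables, even if shared between axioms, add no power, since they can be projected out of each $\mathcal C_\alpha$.

### 4.1 From Axioms to Constraints

**Intuition.** The nonconvex constraint $\min(\mathbf U_A,\mathbf U_B)\le\mathbf U_C$ becomes linear once we decide which conjunct attains the minimum. We make these decisions in advance, differently in different dimensions, so that every KB finds the decisions it needs.

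An *orientation* $o$ of $G$ selects an endpoint $o(A,B)$ of each edge $\{A,B\}$. We also set $o(A,A)=A$. The orientation *serves* a set $M$ of vertices if, on each edge with exactly one endpoint in $M$, it selects the endpoint outside $M$. Let $\sigma(G)$ be the least size of a family $\mathcal O$ of orientations that together serve all sets of vertices.

Given such a family, we reserve a dimension $(A,o)$ for each $A\in\mathsf{N_C}$ and $o\in\mathcal O$. Every $\mathcal C_\alpha$ includes the *base constraints*
$$\mathbf U_A[A,o]\le\mathbf L_B[A,o]\qquad(A,B\in\mathsf{N_C},\ o\in\mathcal O).\tag{1}$$
They make the linear forms
$$g_{AB}=\sum_{o\in\mathcal O}\big(\mathbf L_B[A,o]-\mathbf U_A[A,o]\big)$$
nonnegative. With $\mathbf 1$ the all-ones vector, the remaining constraints are as follows.

- $A(a)$ becomes $\mathbf L_A\le\mathsf{pos}(a)\le\mathbf U_A$.
- $A\sqcap B\sqsubseteq\bot$ becomes $g_{AB}\ge1$.
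- $A\sqcap B\sqsubseteq C$ becomes, for every dimension $j=(E,o)$ and with $D=o(A,B)$,
$$\mathbf L_C[j]\le\mathbf L_D[j]+n\,g_{AB},\qquad \mathbf U_D[j]\le\mathbf U_C[j]+n\,g_{AB}.\tag{2}$$

The term $n\,g_{AB}$ releases the constraint when $A$ and $B$ are disjoint.

### 4.2 The Least Dimension

**Theorem 3.** *The constraints above form a convex translation of $\mathcal L_G$. For every graph $G$,*
$$\tfrac14\,\sigma(G)\le d^*(G)\le n\,\sigma(G).$$

**Proposition 1.** *If $G$ is complete, then $\sigma(G)=\binom n{\lfloor n/2\rfloor}$. If $G$ has a matching of size $\nu$ and a vertex cover of size $c$, then $2^\nu\le\sigma(G)\le2^c$.*

Hence polynomial dimension is possible exactly when $O(\log n)$ names together meet all permitted conjunctions. For the two extreme graphs, we also determine the polynomial factor.

**Theorem 4.** *If $G$ is edgeless, then $\lfloor n/2\rfloor-1\le d^*(G)\le n$. If $G$ is complete, then*
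$$\frac1{68}\Big\lfloor\frac{n-1}4\Big\rfloor\binom{n-2}{\lfloor n/2\rfloor-1}\ \le\ d^*(G)\ \le\ n\binom n{\lfloor n/2\rfloor}.$$
*In particular, $d^*(G)=\Theta(\sqrt n\,2^n)$ for complete $G$.*

*Proof sketch.* We consider KBs in which every name lies on the left of a gap, lies on its right, or spans it. For each set of about $n/2$ spanning names, disjointness forces the use of $\Omega(n)$ dimensions. Different spanning sets can share a dimension, but conjunction then fixes the side of many other names. A random restriction shows that such sharing saves only a constant factor. ∎

So the cost of disjointness and the cost of conjunction multiply. Note also that (1), for $B=A$, gives every box volume zero. Such boxes cannot be avoided in any dimension.

**Proposition 2.** *Let $\{A,C\}$ and $\{B,C\}$ be distinct edges of $G$, and let*
$$\mathcal K_0=\{A\sqcap C\sqsubseteq B,\ B\sqcap C\sqsubseteq A,\ A\equiv B,\ A\equiv C\}.$$
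*In every convex translation of $\mathcal L_G$, the box of $A$ has empty interior at every point of $\mathcal C_{\mathcal K_0}$.*

## 5 Discussion on Convexity and Dimension

**Convex codes.** The closest mathematical work concerns the intersection patterns of a single arrangement of convex sets. Jeffs (2019; 2022) proved the sunflower theorem used in Theorem 1. He derived from it patterns that open convex sets realize only in exponential dimension. Benitez et al. (2022) studied sunflowers of boxes. As KBs, Jeffs's patterns have exponentially many individuals, whereas each of our hard KBs needs only two. Our observation is that a convex feasible set merges the models of different ABoxes into one arrangement.

**Other ingredients.** Lemma 2 below builds on the nonconvexity example of Lourenço et al. (2026). Counting points with forbidden midpoints is a known technique in mixed-integer optimization (Lubin, Vielma, and Zadik 2022). The counting step in Claim 3 follows Frankl and Pach (1984).

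**Flat regions.** The assumption on the interior in Theorem 1 is necessary. This follows from the known linear encoding of Horn clauses (see Giannini et al. 2019). Given $\mathcal T$, let $P$ be the set of $x\in[0,1]^{n}$ with $x_A+x_B-x_C\le1$ for all $A\sqcap B\sqsubseteq C$ in $\mathcal T$, where $C$ may be $\bot$ and $x_\bot=0$. The faces $\eta(A)=\{x\in P\mid x_A=1\}$ satisfy $\mathcal T$. They also fit every ABox consistent with $\mathcal T$: place each individual at its $0/1$ membership vector in a model, as Lacerda, Ozaki, and Guimarães (2024) do. Thus a small convex method for $\mathcal T_m$ exists, but it must give up both full-dimensional regions and boxes parametrized by their corners.

**Access to the data.** Both definitions limit what a constraint may depend on. Some limit is needed, because a feasible set that depends on the entire KB could consist of one precomputed model.

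## 6 Conclusion and Future Work

Conjunction can be added to convex box embeddings, and it raises the least dimension from $\Theta(n)$ to $\Theta(\sqrt n\,2^n)$. Exponential size remains necessary for full-dimensional regions of any shape. Our upper bounds are for KBs without roles, and all our results concern exact satisfaction of the TBox. It remains to study methods that tolerate small violations, and to close the factor $4n$ in Theorem 3 for general graphs.

## A Proofs for Section 3

We use the following result (Jeffs 2022, Theorem 1.11 with $k=1$).

**Sunflower Theorem.** *Let $O_1,\dots,O_r$ be open convex subsets of $\mathbb R^D$, with $r\ge D+1\ge2$, whose pairwise intersections all equal the same nonempty set $O$. If $q_i\in O_i$ for all $i$, then $\operatorname{conv}\{q_1,\dots,q_r\}$ meets $O$.*

**Proof of Theorem 1.** Choose $\theta_0\in\Theta$ such that $\eta_{\theta_0}(X)$ has nonempty interior. For each fitted $\mathcal A_S$, choose $\theta_S\in\Theta$ and positions $a_S,b_S$ that satisfy it. Let $\Theta'\subseteq\Theta$ be the convex hull of $\theta_0$ and the $\theta_S$. We work in the affine space $E=\operatorname{aff}(\Theta')\times\mathbb R^d$, of dimension $D\le N+d$, and take interiors in $E$. The sets
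$$\Gamma_C=\{(\theta,x)\in\Theta'\times\mathbb R^d\mid\ell_C(\theta,x)\le0\}$$
are convex. They are closed, since $\Theta'$ is compact and finite convex functions are continuous. Every $\theta\in\Theta'$ satisfies $\mathcal T_m$, so
$$\Gamma_{A_i}\cap\Gamma_{B_i}=\Gamma_X\ \text{ for all } i,\qquad\Gamma_X\cap\Gamma_Y=\emptyset.$$

The set $\Gamma_X$ contains $\{\theta_0\}\times\eta_{\theta_0}(X)$ and all points $(\theta_S,a_S)$. Its affine hull is therefore $E$, and it has an interior point $q$.

Put $P_S=\bigcap_{C\in S}\Gamma_C\supseteq\Gamma_X$. If $S\ne S'$, then $S\cup S'$ contains a pair $A_i,B_i$, so $P_S\cap P_{S'}=\Gamma_X$. Thus the open convex sets $\operatorname{int}P_S$ intersect pairwise in $\operatorname{int}\Gamma_X\neq\emptyset$.

The point $q_S=(\theta_S,b_S)$ lies in $P_S\cap\Gamma_Y$. The convex hull $Q$ of these points is a compact subset of $\Gamma_Y$, so it has positive distance from $\Gamma_X$. For small $t>0$, the points $(1-t)q_S+tq$ lie in $\operatorname{int}P_S$, and their convex hull $(1-t)Q+tq$ still misses $\Gamma_X$. By the Sunflower Theorem, at most $D$ ABoxes are fitted.

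For the second statement, take $N=0$, index the $d=2^m$ dimensions by the choices, and set
$$\ell_X=\max_S x[S],\qquad\ell_Y=1-\sum_Sx[S],\qquad\ell_C=\max_{S\not\ni C}x[S]\quad(C=A_i,B_i).$$
Each choice omits exactly one of $A_i,B_i$, so $\max(\ell_{A_i},\ell_{B_i})=\ell_X$. Moreover, $\eta(X)$ is an orthant disjoint from $\eta(Y)$. To satisfy $\mathcal A_S$, place $a$ at $0$ and $b$ at the unit vector $e_S$. ∎

**Gap vectors.** Let $z$ be a box interpretation in which $X$ and $Y$ are nonempty. Its *gap vector* is $v(z)=y-x$, where $x\in\eta(X)$ and $y\in\eta(Y)$ are closest points. Then
$$v(z)[i]>0\iff\mathbf U_X[i]<\mathbf L_Y[i],\qquad v(z)[i]<0\iff\mathbf U_Y[i]<\mathbf L_X[i].$$
We say that $z$ *uses the side* $(i,+)$ in the first case and $(i,-)$ in the second. There are $2d$ sides.

**Lemma 1.** *Suppose that all convex combinations of the box interpretations $z_1,\dots,z_r$ satisfy $A\sqcap B\sqsubseteq\bot$. Let $x_t$ and $y_t$ lie in the boxes of $A$ and $B$ in $z_t$, respectively. Then some $w\in\operatorname{conv}\{y_t-x_t\}_t$ has $\langle w,y_t-x_t\rangle>0$ for all $t$.*

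*In particular, if $(A,B)=(X,Y)$, there is a set of at most $d$ sides such that each $z_t$ uses one of them.*

*Proof.* In a convex combination $\sum\lambda_tz_t$, the box of $A$ contains $\sum\lambda_tx_t$ and the box of $B$ contains $\sum\lambda_ty_t$. These points must differ, so $0\notin\operatorname{conv}\{y_t-x_t\}_t$. The point $w$ of least norm in this hull satisfies $\langle w,y_t-x_t\rangle\ge\|w\|^2>0$. For the last statement, apply this to the gap vectors and take the sides $(i,\operatorname{sign}w[i])$ with $w[i]\ne0$. ∎

**Lemma 2.** *Let $z,z'$ satisfy $X\equiv A\sqcap B$, have nonempty boxes for $X$ and $Y$, and use a common side. Suppose that $B$ meets $Y$ in $z$ and that $A$ meets $Y$ in $z'$. Then $(z+z')/2$ violates $A\sqcap B\sqsubseteq X$. The same holds with $X$ and $Y$ exchanged.*

*Proof.* After a reflection, the common side is $(i,+)$. In both $z$ and $z'$ we have $\mathbf U_A,\mathbf U_B\ge\mathbf U_X$ and $\mathbf L_A,\mathbf L_B\le\mathbf L_X\le \mathbf U_X$. These inequalities also hold at the midpoint, so $A$ and $B$ intersect there.

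In $z$ we have $\mathbf U_B[i]\ge\mathbf L_Y[i]>\mathbf U_X[i]$. Likewise, $\mathbf U_A[i]>\mathbf U_X[i]$ in $z'$. At the midpoint both inequalities are therefore strict, and the upper corner of $\eta(A)\cap\eta(B)$ lies outside $\eta(X)$.

Exchanging $X$ and $Y$ negates both gap vectors, so $z$ and $z'$ still use a common side. ∎

**Proof of Theorem 2.** For each $\mathcal A_S$ that has a model in the set, choose one, $z_S$. By Lemma 1, there are at most $d$ sides such that each $z_S$ uses one of them. Let $S\ne S'$, say with $B_i\in S$ and $A_i\in S'$. The position of $b$ shows that $B_i$ meets $Y$ in $z_S$ and that $A_i$ meets $Y$ in $z_{S'}$. Their midpoint satisfies $\mathcal T_m$, so by Lemma 2 they use no common side. Hence there are at most $d$ such $S$.

Now index $d=2^m$ dimensions by the choices. Fix $\eta(X)=[-1,0]^d$. For $C=A_i,B_i$, fix $\mathbf L_C=-\mathbf 1$, and let $\mathbf U_C[S]$ be $1$ if $C\in S$ and $0$ otherwise. Then $\eta(A_i)\cap\eta(B_i)=\eta(X)$. The linear constraint $\sum_S\mathbf L_Y[S]\ge1$ makes $Y$ disjoint from $X$. To satisfy $\mathcal A_S$, take $\eta(Y)=\{e_S\}$, $\mathsf{pos}(b)=e_S$ and $\mathsf{pos}(a)=0$. ∎

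## B Proofs for Section 4

**Proof of Proposition 1.** Let $G$ be complete. If $A\in M\setminus M'$ and $B\in M'\setminus M$, then $M$ and $M'$ demand opposite selections on $\{A,B\}$. So the sets served by one orientation form a chain. Conversely, the members of a chain are final segments of some linear order, and selecting the smaller endpoint of every edge serves them all. The least number of chains covering the subsets of an $n$-set is $\binom n{\lfloor n/2\rfloor}$ (de Bruijn et al. 1951).

The $2^\nu$ sets that contain one endpoint of each matching edge need pairwise different orientations. Finally, for every vertex $A$,
$$\sigma(G)\le2\,\sigma(G-A).\tag{3}$$
To see this, extend each orientation of $G-A$ in two ways: select $A$ on all its edges, or on none. The first extensions serve the sets without $A$, and the second serve the sets with $A$. Applying (3) to the vertices of a cover gives $\sigma(G)\le2^c$. ∎

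### B.1 The Upper Bound in Theorem 3

*Every point of $\mathcal C_\alpha$ satisfies $\alpha$.* This is clear for assertions. If $g_{AB}>0$, then $\mathbf U_A[j]<\mathbf L_B[j]$ for some $j$, so $A$ and $B$ are disjoint. This settles disjointness axioms, and also $A\sqcap B\sqsubseteq C$ when $g_{AB}>0$. If $g_{AB}=0$, then by (2) the bounds of $C$ in each dimension are implied by those of $A$ or those of $B$. Hence $\eta(A)\cap\eta(B)\subseteq\eta(C)$.

*Every box satisfiable $\mathcal K$ has $\mathcal C_{\mathcal K}\ne\emptyset$.* Let $\eta$ be a box model of $\mathcal K$, in any dimension. We define $z$ as a sum of vectors whose unspecified entries are zero.

The summand $z^0$ has $\mathbf L_A=\mathbf 1$ and $\mathbf U_A=-\mathbf 1$ for each $A$ with $\eta(A)=\emptyset$.

There is a further summand $z^{EF}$ for each ordered pair $(E,F)$ of names with disjoint nonempty boxes. Choose an axis-parallel hyperplane $H$ that strictly separates $\eta(E)$ from $\eta(F)$. Let $M$ be the set of names whose boxes meet $H$, and choose $o\in\mathcal O$ serving $M$. In dimension $(E,o)$, the summand assigns to each name with a nonempty box the interval

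- $[0,1]$, if the name is in $M$;
- $[0,0]$, if its box lies strictly on the side of $E$;
- $[1,1]$, if its box lies strictly on the side of $F$.

In this dimension, individuals strictly on the side of $E$ get position $0$, and the others get position $1$.

Each summand satisfies (1) and the constraints for the assertions of $\mathcal K$. These constraints are homogeneous, so $z$ satisfies them too. Moreover, $g_{AB}\ge0$ on every summand. Now consider an inclusion of $\mathcal K$ with left side $A\sqcap B$.

**Case $\eta(A)\cap\eta(B)=\emptyset$.** If both boxes are nonempty, then $g_{AB}(z^{AB})=1$. Otherwise $g_{AB}(z^0)\ge1$. In both cases $g_{AB}(z)\ge1$. In each dimension, at most $n-1$ summands $z^{EF}$ are nonzero. So all lower bounds in $z$ lie in $[0,n]$ and all upper bounds lie in $[-1,n-1]$. This gives (2).

**Case $\eta(A)\cap\eta(B)\ne\emptyset$.** The right side is then a name $C$ with $\eta(C)\ne\emptyset$. We show that every summand satisfies (2) even without the term $n\,g_{AB}$. For $z^0$, all entries involved are zero. For $z^{EF}$, only its dimension $(E,o)$ matters. Let $D=o(A,B)$.

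If $A,B\in M$, then $\eta(A)\cap\eta(B)$ meets $H$, because the two boxes intersect and $H$ is axis-parallel. Hence $C\in M$, and its interval is $[0,1]$.

Otherwise $D\notin M$, because $o$ serves $M$. Then $\eta(D)$ lies strictly on one side of $H$, and $\eta(C)\supseteq\eta(A)\cap\eta(B)$ has a point on that side. So the interval of $C$ either equals that of $D$ or is $[0,1]$.

In both situations the interval of $C$ contains that of $D$. Thus $z\in\mathcal C_{\mathcal K}$, and $d^*(G)\le n\sigma(G)$. ∎

### B.2 The Lower Bounds in Theorems 3 and 4

Fix a convex translation of $\mathcal L_G$ in dimension $d$ and two distinct names $X,Y$. Let $V=\mathsf{N_C}\setminus\{X,Y\}$. A *labelling* is a map $\tau:V\to\{0,1,*\}$, extended by $\tau(X)=0$ and $\tau(Y)=1$. Put $M_\tau=\tau^{-1}(*)$.

A labelling defines a box interpretation on the line. The labels $0$, $1$ and $*$ stand for $\{0\}$, $\{1\}$ and $[0,1]$. The individual $b$ is placed at $1$, and all others, including $a$, at $0$. Let $\mathcal K_\tau$ be the set of all axioms of $\mathcal L_G$ true in this interpretation. It is box satisfiable, so we can fix $z_\tau\in\mathcal C_{\mathcal K_\tau}$.

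In $z_\tau$, the boxes of $X$ and $Y$ are nonempty and disjoint. Names labelled $0$ have the box of $X$, names labelled $1$ have the box of $Y$, and names labelled $*$ meet both.

**Claim 1.** *Suppose that $z_\tau$ and $z_{\tau'}$ use a common side. If $\{A,B\}$ is an edge with $A\in M_{\tau'}\setminus M_\tau$ and $B\in M_\tau\setminus M_{\tau'}$, then $\tau(A)\ne\tau'(B)$.*

*Proof.* If both labels are $0$, then $\mathcal K_\tau$ and $\mathcal K_{\tau'}$ both contain $X\equiv A\sqcap B$. So the midpoint of $z_\tau$ and $z_{\tau'}$ lies in $\mathcal C_{A\sqcap B\sqsubseteq X}$, contradicting Lemma 2. If both labels are $1$, exchange $X$ and $Y$. ∎

**Proof of the lower bound in Theorem 3.** For $M\subseteq V$, let $z_M=z_\tau$, where $\tau$ is $*$ on $M$ and $0$ on $V\setminus M$. All $z_M$ lie in $\mathcal C_{X\sqcap Y\sqsubseteq\bot}$. By Lemma 1, the sets $M$ split into at most $d$ classes such that the $z_M$ of each class use a common side. By Claim 1, no two sets in a class demand opposite selections on an edge of $G[V]$. So one orientation of $G[V]$ serves the whole class. Using (3) twice, $d\ge\sigma(G[V])\ge\sigma(G)/4$. ∎

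**Claim 2.** *Fix $r$ disjoint pairs $(A_s,B_s)$ in $V$, and fix the labels of all other names. Consider the $2^r$ labellings that give each pair the labels $(0,1)$ or $(1,0)$. Their gap vectors span a space of dimension at least $r$. In particular, the corresponding $z_\tau$ together use at least $r$ sides.*

*Proof.* Let $\varepsilon_s(\tau)=\tau(B_s)-\tau(A_s)\in\{\pm1\}$. All these $z_\tau$ lie in $\mathcal C_{A_s\sqcap B_s\sqsubseteq\bot}$. In $z_\tau$, the vector $\varepsilon_s(\tau)v(z_\tau)$ is a point of $B_s$ minus a point of $A_s$. Lemma 1 gives $w_s$ in the span of the gap vectors such that
$$\varepsilon_s(\tau)\langle w_s,v(z_\tau)\rangle>0\quad\text{for all }\tau.$$
Given $c\in\mathbb R^r\setminus\{0\}$, choose $\tau$ with $c_s\varepsilon_s(\tau)\ge0$ for all $s$. Then $\langle\sum_sc_sw_s,v(z_\tau)\rangle>0$. So $w_1,\dots,w_r$ are linearly independent. ∎

Claim 2 holds for every $G$. With $r=\lfloor n/2\rfloor-1$, it gives the lower bound for the edgeless graph. Both upper bounds in Theorem 4 follow from Theorem 3 and Proposition 1.

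From now on, $G$ is complete, $h=\lfloor n/2\rfloor-1$, and we consider only labellings with $|M_\tau|=h$. For each side $j$ used by some such $z_\tau$, let
$$\mathcal F_j=\{M_\tau\mid z_\tau\text{ uses }j\},\qquad W_j=\bigcup\mathcal F_j,\qquad u_j=|W_j|-h.$$

**Claim 3.**

i) *If $z_\tau$ and $z_\rho$ use $j$ and $M_\tau=M_\rho=M$, then $\tau$ and $\rho$ agree on the $u_j$ names in $W_j\setminus M$.*

ii) $|\mathcal F_j|\le\binom{u_j+2}2$.

*Proof.* i) Let $A\in W_j\setminus M$. Then $A\in M_{\tau'}$ for some $z_{\tau'}$ that uses $j$. Since $|M|=|M_{\tau'}|$, there is $B\in M\setminus M_{\tau'}$. By Claim 1, both $\tau(A)$ and $\rho(A)$ differ from $\tau'(B)$. All three labels lie in $\{0,1\}$, so $\tau(A)=\rho(A)$.

ii) For $M\in\mathcal F_j$, choose a minimal $S_M\subseteq M$ that is contained in no other member of $\mathcal F_j$. Such a set exists because $M$ itself has this property.

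Suppose that $S_M$ contains three names $A_1,A_2,A_3$. By minimality, for each $s$ there is $z_{\tau_s}$ using $j$ with $S_M\setminus M_{\tau_s}=\{A_s\}$. For $s\ne t$ we then have $A_s\in M_{\tau_t}\setminus M_{\tau_s}$ and $A_t\in M_{\tau_s}\setminus M_{\tau_t}$. By Claim 1, the three labels $\tau_s(A_s)\in\{0,1\}$ are pairwise different, which is impossible. Hence $|S_M|\le2$.

The theorem of Bollobás (1965) states that a family of pairs $(S_i,T_i)$ with $|S_i|\le k$, $|T_i|\le l$, and $S_i\cap T_{i'}=\emptyset$ exactly when $i=i'$, has at most $\binom{k+l}k$ members. The pairs $(S_M,\,W_j\setminus M)$ satisfy these conditions with $k=2$ and $l=u_j$. ∎

**Proof of the lower bound in Theorem 4 for complete $G$.** Fix $M\subseteq V$ with $|M|=h$. The set $V\setminus M$ has $\lfloor(n-1)/2\rfloor$ elements. Split it into *blocks*, namely $p=\lfloor(n-1)/4\rfloor$ pairs and at most one singleton. Treat the blocks independently at random:

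- the singleton receives a uniform label in $\{0,1\}$;
- a pair receives $(0,1)$ or $(1,0)$ with probability $1/4$ each, and otherwise remains *free*.

Let $Q$ be the set of labellings with $M_\tau=M$ that extend these labels and give each free pair the labels $(0,1)$ or $(1,0)$. By Claim 2, the number of sides used by $\{z_\tau\mid\tau\in Q\}$ is at least the number of free pairs. Its expectation is therefore at least $p/2$.

A side $j$ can be used only if $M\in\mathcal F_j$. In that case, Claim 3 i) prescribes the labels of the $u_j$ names in $W_j\setminus M$. These names meet at least $u_j/2$ blocks. Each such block independently contradicts the prescription with probability at least $1/4$. So $j$ is used with probability at most $(3/4)^{u_j/2}$, and
$$\frac p2\le\sum_{j:\,M\in\mathcal F_j}(3/4)^{u_j/2}.$$

We sum over all $M$ and apply Claim 3 ii):
$$\frac p2\binom{n-2}h\le\sum_j|\mathcal F_j|\,(3/4)^{u_j/2}\le2d\,\max_{u\in\mathbb N}f(u),\qquad f(u)=\binom{u+2}2\Big(\frac34\Big)^{u/2}.$$
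The ratio $f(u+1)/f(u)=\frac{\sqrt3}2\cdot\frac{u+3}{u+1}$ exceeds $1$ exactly for $u\le11$. The maximum is thus $f(12)=91\cdot(3/4)^6<17$, and $d\ge\frac p{68}\binom{n-2}h$. The asymptotic statement follows from $\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$. ∎

### B.3 Proof of Proposition 2

Suppose that the box of $A$ has nonempty interior in some $z_0\in\mathcal C_{\mathcal K_0}$. Then $A$, $B$ and $C$ have the same corners in $z_0$. The KB
$$\mathcal K_1=\{A\sqcap C\sqsubseteq B,\ B\sqcap C\sqsubseteq A,\ A\sqcap B\sqsubseteq\bot,\ A(a),\ B(b),\ C(c)\}$$
is satisfied by three disjoint intervals, so there is $z_1\in\mathcal C_{\mathcal K_1}$. In $z_1$ the three boxes are nonempty, and some dimension $i$ separates $A$ from $B$. By symmetry, assume that $\mathbf U_A[i]<\mathbf L_B[i]$.

For small $t>0$, the three boxes have a common point in $(1-t)z_0+tz_1$. By convexity, this interpretation satisfies the two axioms shared by $\mathcal K_0$ and $\mathcal K_1$. Its corners therefore obey
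$$\min(\mathbf U_B,\mathbf U_C)\le\mathbf U_A,\qquad\max(\mathbf L_A,\mathbf L_C)\ge\mathbf L_B.$$
Since $z_0$ contributes equally to the corners of all three boxes, the same inequalities hold in $z_1$. There we have $\mathbf U_B[i]>\mathbf U_A[i]$ and $\mathbf L_A[i]<\mathbf L_B[i]$, so
$$\mathbf U_C[i]\le\mathbf U_A[i]<\mathbf L_B[i]\le\mathbf L_C[i].$$
Thus $C$ is empty in $z_1$, contradicting $C(c)$. ∎
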